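# One Square Suffices: A Short Proof of the Duality Theorem for Multi-Epoch Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal matrix factorization mechanisms for multi-epoch private learning can be computed from a closed-form Lagrange dual, given by Choquette-Choo, McMahan, Rush and Thakurta. We prove their theorem in full by expanding one squared Frobenius norm. The expansion gives the dual function, the minimizer and its uniqueness together, without matrix calculus, convexity, a Riccati lemma or a change of variables. We then derive their gradient formula, fixed-point equation and optimal value from first principles, including the case of slack constraints. As a by-product, a few more lines show that the fixed-point iteration converges under every participation schema.

## 1. Introduction

Differentially private (DP) training adds noise to gradients, and correlating that noise across steps can greatly improve accuracy. The matrix mechanism (Li et al., 2015) specifies the correlation by a factorization $A=BC$ of a workload matrix. Denisov et al. (2022) characterized the best factorization for one pass over the data.

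Choquette-Choo et al. (2023) treated several passes. Their main theorem (Theorem 3.1) evaluates the Lagrange dual of the factorization problem, and their Corollary 3.1 describes the optimum. For the theorem, they differentiate in a matrix variable, solve the resulting Riccati equation by a lemma on pseudoinverses, and substitute back. For the corollary, they differentiate the trace of a matrix square root, and use a boundedness lemma and a second representation of the minimizer.

**Our Contributions.**

1) We prove the theorem by a single identity, a matrix form of
$$\frac tx+ux=2\sqrt{tu}+\Big(\sqrt{ux}-\sqrt{t/x}\Big)^2 .$$
The whole proof is the expansion of one square into its three terms (App. A.1).

2) We prove the corollary without differentiating a matrix-valued function or citing a strong duality theorem (App. A.2). This also repairs a step in the original argument, which takes the dual gradient to vanish at the optimum.

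3) We deduce global convergence of the fixed-point iteration (Sec. 4). The first two items do not depend on this one.

**Related work.** The minimization underlying the theorem is classical: it is the additive form of Alberti's (1983) variational formula for quantum fidelity. Bhatia, Jain and Lim (2019, Theorem 2) prove it using convexity, differentiation and the matrix geometric mean.

The closest and simplest earlier argument we know is the direct proof of Watrous (2018, Sec. 3.2), and the idea of using a square comes from there. That proof first treats two equal matrices using $Y+Y^{-1}-2I=(Y^{1/2}-Y^{-1/2})^2$. It then constructs a congruence that reduces a positive-definite pair to the equal case. To obtain the minimizer, one must also identify the equality case and undo the congruence. We expand the norm of a *nonsymmetric* matrix instead, which removes the special case, the reduction and the return step. The saving over Watrous's proof is modest, since that proof is already short.

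Related dual characterizations in DP appear in Nikolov (2015), who uses Slater's condition and subgradients, and in Nikolov and Tang (2023). Our gradient computation is the standard envelope argument (Danskin, 1966), written out in full. Rush (2026) proved global convergence of the iteration for single participation. None of these results is assumed below.

## 2. Matrix Mechanisms with Multiple Participations

Let $A\in\mathbb R^{n\times n}$ have full rank, and put $T=A^\top A\succ0$. Given $A=BC$, the mechanism answers an input stream $x$ with $B(Cx+z)$, where $z$ is isotropic Gaussian noise.

**The primal problem.** A participation schema is described by vectors $u_1,\dots,u_k$ spanning $\mathbb R^n$, the extreme changes one example can make to a scalar stream. With $X=C^\top C$, the squared sensitivity is $\max_i u_i^\top Xu_i$. Minimizing total squared error at unit sensitivity is the problem
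$$\min_{X\succ0}\ f(X):=\operatorname{tr}(TX^{-1})\qquad\text{subject to}\quad u_i^\top Xu_i\le1\quad(1\le i\le k).\tag{1}$$

**The dual problem.** For $v\in\mathbb R^k$, write $U=U(v)=\sum_i v_iu_iu_i^\top$. The Lagrangian is
$$L(X,v)=f(X)+\sum_iv_i(u_i^\top Xu_i-1)=\operatorname{tr}(TX^{-1})+\operatorname{tr}(UX)-\sum_iv_i.\tag{2}$$
The dual problem is to maximize $g(v)=\inf_{X\succ0}L(X,v)$ over multipliers $v\ge0$.

Call $v$ *regular* if $U(v)\succ0$. The regular vectors form an open subset of $\mathbb R^k$. For $v\ge0$ we have $U=H_vH_v^\top$, where
$$H_v=[u_1,\dots,u_k]\operatorname{diag}(v)^{1/2}.$$
So a multiplier is regular exactly when $U$ has full rank, which is the hypothesis of the original theorem.

**Background facts.** Beyond elementary linear algebra and compactness, we use only that a positive semidefinite (PSD) matrix has a unique PSD square root, which depends continuously on the matrix. Theorem 3.1 needs only the existence of the root.

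## 3. Optimal Matrices from a Single Square

The following is Theorem 3.1 of Choquette-Choo et al. (2023), with an exact remainder term added.

**Theorem 3.1.** *Let $v$ be regular and put $S=(U^{1/2}TU^{1/2})^{1/2}$. For every $X\succ0$,*
$$L(X,v)=2\operatorname{tr}S-\sum_iv_i+\big\|X^{1/2}U^{1/2}-X^{-1/2}U^{-1/2}S\big\|_F^2.\tag{3}$$
*Consequently $L(\cdot,v)$ has the unique minimizer*
$$X(v)=U^{-1/2}\big(U^{1/2}A^\top AU^{1/2}\big)^{1/2}U^{-1/2},$$
*and*
$$g(v)=2\operatorname{tr}\Big(\big(U^{1/2}A^\top AU^{1/2}\big)^{1/2}\Big)-\sum_iv_i.$$

**Remark.** Each of the two traces in (2) is a squared norm, one with left factor $X^{1/2}$ and the other with left factor $X^{-1/2}$. These factors cancel in the cross term, which therefore does not depend on $X$.

The next statement contains their Corollary 3.1.

**Corollary 3.1.** *For regular $v$, let $d_i(v)=u_i^\top X(v)u_i$. Then*
$$\frac{\partial g}{\partial v_i}(v)=d_i(v)-1.$$
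*The dual problem has a maximizer. Every maximizer $v^\star$ is regular and satisfies*
$$v^\star=\phi(v^\star),\qquad\text{where}\quad\phi(v):=\operatorname{diagpart}\Big(\big(H_v^\top A^\top AH_v\big)^{1/2}\Big).$$
*Moreover, $X(v^\star)$ is the unique solution of (1), and the optimal value is $g(v^\star)=\sum_iv_i^\star$.*

**Remark.** The gradient need not vanish at $v^\star$. Take $n=1$, $A=1$, $u_1=1$ and $u_2=1/2$. Then $g(v)=2\sqrt{v_1+v_2/4}-v_1-v_2$ is maximized at $(1,0)$, where $\partial g/\partial v_2=-3/4$. The original conclusions survive because they need only $v_i^\star\,\partial_i g(v^\star)=0$.

## 4. Convergence of the Fixed-Point Iteration

Discard any $u_i$ that is zero, since it imposes no constraint. For entrywise $a\ge0$ and $v>0$, define the relative entropy
$$D(a\,\|\,v)=\sum_i\Big(a_i\log\frac{a_i}{v_i}-a_i+v_i\Big),\qquad 0\log0:=0.$$

**Proposition 4.1.** *Let $v^0>0$ and $v^{t+1}=\phi(v^t)$. For every dual maximizer $v^\star$,*
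$$\sum_{t\ge0}\big(g(v^\star)-g(v^t)\big)\le D(v^\star\,\|\,v^0).$$
*The iterates converge to a dual maximizer, and $X(v^t)$ converges to the solution of (1).*

**Remark.** Taking the $u_i$ to be the standard basis recovers the convergence theorem of Rush (2026). Telescoping a relative entropy is a technique of Arimoto (1972), developed for multiplicative gradient methods by Zhao (2022) and Chu and Li (2026). We have not determined whether those general frameworks also imply the proposition.

## 5. Discussion and Conclusions

The multi-epoch duality theorem follows from one identity, in which the Lagrangian exceeds the dual function by an explicit square. The description of the optimum then follows because the Lagrangian is affine in the multipliers. Like the original theorem, our results concern program (1). The reduction from vector to scalar contributions is a separate question that we do not revisit.

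## A. Analysis for Sec. 3

### A.1. Proof of Theorem 3.1

**Theorem 3.1 Restated.** *For regular $v$, identity (3) holds, the unique minimizer of $L(\cdot,v)$ is $U^{-1/2}SU^{-1/2}$, and $g(v)=2\operatorname{tr}S-\sum_iv_i$.*

*Proof.* By the definition of $S$, we have $U^{-1/2}S^2U^{-1/2}=T$. Expanding the square therefore gives
$$\big\|X^{1/2}U^{1/2}-X^{-1/2}U^{-1/2}S\big\|_F^2=\operatorname{tr}(UX)-2\operatorname{tr}S+\operatorname{tr}(TX^{-1}).$$
By (2), this is (3). The square is nonnegative, and it vanishes exactly when $X=U^{-1/2}SU^{-1/2}$. This matrix is positive definite because $S$ is. ∎

### A.2. Proof of Corollary 3.1

**Corollary 3.1 Restated.** *At regular points, $\partial_ig=d_i-1$. Dual maximizers exist. Each maximizer $v^\star$ is a regular fixed point of $\phi$, and $X(v^\star)$ uniquely solves (1), with value $g(v^\star)=\sum_iv_i^\star$.*

*Proof.* For regular $w$, multiplying out the formula for $X(w)$ gives
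$$X(w)U(w)X(w)=T,\qquad\text{hence}\qquad f(X(w))=\operatorname{tr}\big(U(w)X(w)\big)=\sum_iw_id_i(w).\tag{4}$$
Since $L$ is affine in the multipliers, we also have, for every $v$,
$$g(v)\le L(X(w),v)=g(w)+\sum_i(v_i-w_i)\big(d_i(w)-1\big).\tag{5}$$

**The gradient.** Let $v$ be regular and $w=v+te_i$, which is regular for small $|t|$. Applying (5) in both directions,
$$t\big(d_i(w)-1\big)\le g(w)-g(v)\le t\big(d_i(v)-1\big).$$
As $d_i$ is continuous, $\partial_ig(v)=d_i(v)-1$.

**A maximizer exists.** Choose $\varepsilon>0$ with $\varepsilon\|u_i\|^2\le\frac12$ for all $i$. For $v\ge0$,
$$-\sum_iv_i\le g(v)\le L(\varepsilon I,v)\le\varepsilon^{-1}\operatorname{tr}T-\tfrac12\sum_iv_i.$$
As an infimum of continuous functions, $g$ is upper semicontinuous. So $\{v\ge0:g(v)\ge g(0)\}$ is nonempty and compact, and $g$ attains its maximum there.

**Every maximizer $v^\star$ is regular.** The $u_i$ span, so $U(\mathbf 1)\succeq\lambda I$ for some $\lambda>0$. Hence $w=v^\star+t\mathbf 1$ is regular for $t>0$. Since $g(w)\le g(v^\star)$, inequality (5) with $v=v^\star$ forces $\sum_id_i(w)\le k$. Thus
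$$\lambda\operatorname{tr}X(w)\le\operatorname{tr}\big(U(\mathbf 1)X(w)\big)=\sum_id_i(w)\le k.$$
The positive-definite matrices $X(w)$ are therefore bounded, and have a limit point $X_0$ as $t\downarrow0$. By (4), $X_0U(v^\star)X_0=T$. Since $T$ is invertible, so is $U(v^\star)$.

**The optimal value.** At a maximum over $v\ge0$, each partial derivative is nonpositive, and is zero if its coordinate is positive. That is,
$$d_i(v^\star)\le1\qquad\text{and}\qquad v_i^\star d_i(v^\star)=v_i^\star.\tag{6}$$
So $X^\star=X(v^\star)$ is feasible. For every feasible $X$, Theorem 3.1, (6) and (4) give
$$f(X)\ge L(X,v^\star)\ge g(v^\star)=L(X^\star,v^\star)=f(X^\star)=\sum_iv_i^\star.$$
The second inequality is strict unless $X=X^\star$.

**The fixed point.** For regular $v\ge0$, the matrix $H_v^\top X(v)H_v$ is PSD, and by (4) its square is $H_v^\top TH_v$. It is therefore the square root in the definition of $\phi$, and its diagonal gives
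$$\phi(v)_i=v_id_i(v).\tag{7}$$
By (6), $\phi(v^\star)=v^\star$. ∎

## B. Analysis for Sec. 4

### B.1. Proof of Proposition 4.1

**Proposition 4.1 Restated.** *From any $v^0>0$, the gaps $g(v^\star)-g(v^t)$ sum to at most $D(v^\star\|v^0)$. The iterates $v^t$ converge to a dual maximizer, and $X(v^t)\to X^\star$.*

*Proof.* Fix $v>0$, which is regular. Write $X=X(v)$, $d_i=d_i(v)>0$ and $v^+=\phi(v)$. By (7), $v^+>0$. By (2), (4) and (7),
$$f(X)=\sum_iv_i^+\qquad\text{and}\qquad g(v)=\sum_i(2v_i^+-v_i).$$

If $v_i^\star>0$, then (6) and the Cauchy–Schwarz inequality give
$$1=(u_i^\top X^\star u_i)^2\le d_i\cdot u_i^\top X^\star X^{-1}X^\star u_i.$$
Multiply by $v_i^\star/d_i$, sum over $i$, and use (4) at $v^\star$:
$$\sum_i\frac{v_i^\star}{d_i}\le\operatorname{tr}\big(X^\star U(v^\star)X^\star X^{-1}\big)=f(X)=\sum_iv_i^+.$$
Together with $\log d\ge1-1/d$, this yields
$$\begin{aligned}D(v^\star\|v)-D(v^\star\|v^+)&=\sum_i\big(v_i^\star\log d_i+v_i-v_i^+\big)\\&\ge\sum_i\big(v_i^\star+v_i-2v_i^+\big)=g(v^\star)-g(v)\ge0.\end{aligned}\tag{8}$$
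Summing (8) along the iterates and using $D\ge0$ proves the stated bound.

In particular $g(v^t)\to g(v^\star)$, so the iterates are bounded by the upper bound on $g$ in App. A.2. Let $\bar v$ be a limit point. By upper semicontinuity it is a maximizer. Applying (8) with $\bar v$ in place of $v^\star$ shows that $D(\bar v\|v^t)$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence, and so $v^t\to\bar v$. Finally, $\bar v$ is regular by Corollary 3.1, so $X(v^t)\to X(\bar v)=X^\star$. ∎
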